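# A Short Proof that Deciding the Feasibility of a Booking is coNP-hard for Quadratic Potential-Based Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thürauf proved that deciding the feasibility of a booking (FB) in a passive gas network is coNP-hard under the quadratic potential-based flow model. We give a short, self-contained proof of this theorem. We keep the graph of his reduction from Partition, but enlarge two booked capacities by 1/6 and choose new potential bounds. A partition can then be read off any infeasible booking-compliant nomination by summing one inequality in two variables. No analysis of optimal nominations and no error estimates are needed. The same argument shows that maximizing a potential-difference in this model is NP-hard, also when the flow directions are prescribed.

## 1. Introduction

In the European entry-exit gas market, traders book the right to inject or withdraw gas at the nodes of a network. They may later nominate any balanced quantities within their bookings, and the network operator must be able to transport them. A booking is therefore called feasible if all of these nominations can be transported. We study the problem FB of deciding this property for stationary flows in passive networks, in which the potential drop along a pipe is quadratic in the flow. For background on potential-based flows, see the overview [6].

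Several cases of the problem are tractable. Labbé, Plein, and Schmidt [3] characterize feasible bookings by the maximum potential-differences between pairs of nodes. They obtain polynomial-time algorithms for trees and, if the potential drop is linear, for all graphs. Labbé, Plein, Schmidt, and Thürauf [4] solve the quadratic case on a single cycle in polynomial time. On the negative side, Hayn [2] proves coNP-completeness for the different model of capacitated linear flows. For quadratic potential-based flows on general graphs, coNP-hardness is due to Thürauf [8, Theorem 4.19]. We know of no other proof of that theorem.

The reduction in [8] starts from Partition. A yes-instance allows a potential-difference of 1 between two nodes $s$ and $t$. Most of the work lies in showing that a no-instance stays below an explicit rational threshold smaller than 1. This takes thirteen lemmas [8, Lemmas 4.5–4.17], which use flow decompositions, exchange arguments for optimal nominations, four nested parameters, and a separate treatment of negative flows.

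Our contribution is a proof that needs none of these steps. It rests on two ideas.

1. *The slack is put into the booking instead of the threshold.* We allow a potential-difference of exactly 1 and enlarge the bookings at $s$ and $t$ by $1/6$. A potential-difference above 1 forces positive flow on all arcs at $s$ and $t$, so negative flows need no estimates.
2. *A weighted sum rounds the flow.* We bound the loads at $s$ and $t$ with weights $(2,1)$ and $(1,2)$ instead of $(1,1)$. The resulting inequalities bound the two sides of a partition directly, with no need to show that the flow is nearly integral.

We take from [8] the graph, the coefficients on its $s$–$t$ paths, and the bookings at all nodes other than $s$ and $t$. The insight behind the construction is also Thürauf's: a given potential drop requires more total flow if it is split over two consecutive arcs [8, Observation 4.4]. Our Observation 3.2 is a weighted form of this insight. No result of [8] or [3] is used, and the only result we cite without proof is the NP-completeness of Partition.

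Section 2 defines the problem, and Section 3 collects two basic facts. The reduction follows in Section 4, and Section 5 concludes.

## 2. Problem Description

We use the model and notation of [8]. A network is a weakly connected directed graph $G=(V,A)$ whose nodes are divided into entries $V_+$, exits $V_-$, and inner nodes $V_0$. We set $\sigma_u=1$, $-1$, and $0$ on these three sets, respectively. Each arc $a$ has a coefficient $\Lambda_a>0$, and each node $u$ has potential bounds $0<\pi_u^-\le\pi_u^+$.

**Definition 2.1.** A *booking* is a vector $b\in\mathbb R^V_{\ge0}$ that vanishes on $V_0$. A *nomination* is a vector $\ell\in\mathbb R^V_{\ge0}$ that vanishes on $V_0$ and satisfies $\sigma^\top\ell=0$. The nominations with $\ell\le b$ are called *booking-compliant* and form the set $N(b)$.

**Definition 2.2.** A nomination $\ell$ is *feasible* if there are flows $q\in\mathbb R^A$ and potentials $\pi\in\mathbb R^V$ with

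$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=\sigma_u\ell_u,\qquad u\in V,\tag{1a}$$

$$\pi_u-\pi_v=\Lambda_a\,q_a|q_a|,\qquad a=(u,v)\in A,\tag{1b}$$

$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1c}$$

Here $\delta^{\rm out}(u)$ and $\delta^{\rm in}(u)$ are the sets of outgoing and incoming arcs of $u$. A booking $b$ is *feasible* if every $\ell\in N(b)$ is feasible.

In the following two problems, all numerical data are rational and encoded in binary.

> **Feasibility of a Booking (FB).**
> *Input:* A network with coefficients and potential bounds, and a booking $b$.
> *Question:* Is $b$ feasible?

> **Maximum Potential-Difference (MPD).**
> *Input:* A network with coefficients, a booking $b$, nodes $w_1,w_2$, and a threshold $T$.
> *Question:* Is there an $\ell\in N(b)$ and a solution of (1a) and (1b) with $\pi_{w_1}-\pi_{w_2}\ge T$?

## 3. Basic Observations

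The first fact and its proof are classical; see [5, 7].

**Lemma 3.1.** For every nomination, (1a) and (1b) have a solution $(q,\pi)\in\mathbb R^A\times\mathbb R^V$. The flows are unique, and the potentials are unique up to a common additive constant.

*Proof.* Since $G$ is weakly connected and $\sigma^\top\ell=0$, the solutions of (1a) form a nonempty affine space. The function $\frac13\sum_a\Lambda_a|q_a|^3$ is differentiable, strictly convex, and coercive, so it has exactly one minimizer on this space. Its partial derivatives are $\Lambda_aq_a|q_a|$. Hence a solution $q$ of (1a) is this minimizer if and only if there are Lagrange multipliers $\pi$ satisfying (1b). By connectivity, (1b) determines $\pi$ from $q$ up to a constant. $\square$

The second fact is the inequality that will turn a flow into a partition.

**Observation 3.2.** If $x\ge y>0$ and $x^2+y^2>1$, then $2x+y>2$ and $x+2y>1$.

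*Proof.* We have $(2x+y)^2\ge4x^2+4xy\ge4(x^2+y^2)>4$ and $(x+2y)^2\ge x^2+y^2>1$. $\square$

## 4. Hardness

The following problem is NP-complete [1, Problem SP12].

> **Partition.**
> *Input:* Positive integers $S_i$ for $i\in I=\{1,\dots,n\}$, with sum $K$.
> *Question:* Is there a set $J\subseteq I$ whose sum $S(J):=\sum_{i\in J}S_i$ equals $K/2$?

Given such numbers, we build a network with entries $s,z_1^+,\dots,z_n^+$ and exits $t,z_1^-,\dots,z_n^-$. For each $i\in I$, it contains the three arcs

$$(s,z_i^+),\qquad(z_i^+,t),\qquad(z_i^+,z_i^-),$$

each with coefficient $1/S_i^2$. The booking is

$$b_s=b_t=\frac K2+\frac16,\qquad b_{z_i^+}=b_{z_i^-}=S_i,\quad i\in I.$$

The potential bounds are $[3,4]$ at $t$ and $[1,4]$ at every other node. This instance can be constructed in polynomial time.

For $\ell\in N(b)$, Lemma 3.1 gives a unique solution $(q,\pi)$ of (1a) and (1b) with $\pi_t=3$. We write

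$$x_i=\frac{q_{(s,z_i^+)}}{S_i},\qquad y_i=\frac{q_{(z_i^+,t)}}{S_i},\qquad\phi(\ell)=\pi_s-\pi_t.$$

Flow conservation (1a) says precisely that $q_{(z_i^+,z_i^-)}=\ell_{z_i^-}$ for $i\in I$ and that

$$\sum_{i\in I}S_ix_i=\ell_s,\qquad\sum_{i\in I}S_iy_i=\ell_t,\qquad S_i(x_i-y_i)=\ell_{z_i^-}-\ell_{z_i^+},\quad i\in I.\tag{2}$$

Both loads in the last equation lie in $[0,S_i]$. Together with (1b) along the path $s,z_i^+,t$, this gives

$$|x_i-y_i|\le1,\qquad x_i|x_i|+y_i|y_i|=\phi(\ell),\qquad i\in I.\tag{3}$$

We first relate the potential bounds to $\phi(\ell)$.

**Lemma 4.1.** A nomination $\ell\in N(b)$ is infeasible if $\phi(\ell)>1$, and it is feasible if $|\phi(\ell)|\le1$.

*Proof.* Every solution of (1a) and (1b) has $\pi_s-\pi_t=\phi(\ell)$, while (1c) requires $\pi_s-\pi_t\le4-3=1$. This proves the first claim.

Now let $|\phi(\ell)|\le1$. Then $|y_i|\le1$ for all $i$. Otherwise, by (3), $x_i$ would have the same sign as $y_i$, and we would get $|\phi(\ell)|\ge y_i^2>1$. Thus $\pi_s=3+\phi(\ell)$ and $\pi_{z_i^+}=3+y_i|y_i|$ lie in $[2,4]$, and $\pi_{z_i^-}=\pi_{z_i^+}-(\ell_{z_i^-}/S_i)^2$ lies in $[1,4]$. Since $\pi_t=3$, all bounds (1c) hold. $\square$

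Next, we turn a partition into an infeasible nomination. We start from the flow in [8, Lemma 4.3] and send the additional $1/6$ unit from $s$ to $t$. Let

$$\varepsilon=\frac1{6K},\qquad T=(1+\varepsilon)^2+\varepsilon^2>1.$$

**Lemma 4.2.** If the Partition instance has a solution, then some $\ell\in N(b)$ has $\phi(\ell)=T$ and nonnegative flows.

*Proof.* Let $S(J)=K/2$. Set $\ell_s=\ell_t=K/2+1/6$ and

$$\bigl(\ell_{z_i^+},\,\ell_{z_i^-},\,x_i,\,y_i\bigr)=\begin{cases}(0,\ S_i,\ 1+\varepsilon,\ \varepsilon),&i\in J,\\(S_i,\ 0,\ \varepsilon,\ 1+\varepsilon),&i\notin J.\end{cases}$$

Total injection and total withdrawal both equal $K+1/6$, so $\ell\in N(b)$. Since $\varepsilon K=1/6$, equations (2) hold. Hence the nonnegative flows $S_ix_i$, $S_iy_i$, and $\ell_{z_i^-}$ on the three arcs of index $i$ satisfy (1a). As $x_i^2+y_i^2=T$ for all $i$, the potentials

$$\pi_t=3,\qquad\pi_s=3+T,\qquad\pi_{z_i^+}=3+y_i^2,\qquad\pi_{z_i^-}=\pi_{z_i^+}-(\ell_{z_i^-}/S_i)^2$$

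satisfy (1b). $\square$

The converse is the step that replaces [8, Lemmas 4.5–4.17].

**Lemma 4.3.** If some $\ell\in N(b)$ has $|\phi(\ell)|>1$, then the Partition instance has a solution.

*Proof.* If $x_iy_i\le0$ for some $i$, then (3) gives the contradiction

$$|\phi(\ell)|\le x_i^2+y_i^2\le(x_i-y_i)^2\le1.$$

Hence $x_iy_i>0$ for every $i$, and by (3) all $x_i$ and $y_i$ have the sign of $\phi(\ell)$. This sign is positive because $\sum_iS_ix_i=\ell_s\ge0$. Therefore $x_i,y_i>0$ and $x_i^2+y_i^2>1$ for all $i$.

Let $J=\{i\in I:x_i\ge y_i\}$. We apply Observation 3.2 to $(x_i,y_i)$ for $i\in J$ and to $(y_i,x_i)$ for $i\notin J$. Multiplying by $S_i$, summing, and using (2), we obtain

$$\begin{aligned}K+S(J)&<\sum_{i\in I}S_i(2x_i+y_i)=2\ell_s+\ell_t\le\frac{3K+1}2,\\K+S(I\setminus J)&<\sum_{i\in I}S_i(x_i+2y_i)=\ell_s+2\ell_t\le\frac{3K+1}2.\end{aligned}$$

The integers $2S(J)$ and $2S(I\setminus J)$ are thus smaller than $K+1$, and so at most $K$. Their sum is $2K$, so both equal $K$. $\square$

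The main theorem of [8] now follows.

**Theorem 4.4.** FB is coNP-hard for the flow model (1).

*Proof.* If the Partition instance has a solution, then $b$ is infeasible by Lemmas 4.2 and 4.1. If it has none, then Lemma 4.3 gives $|\phi(\ell)|\le1$ for all $\ell\in N(b)$, so $b$ is feasible by Lemma 4.1. This is a polynomial-time many-one reduction from the complement of Partition to FB. $\square$

The same lemmas also give the second result of that paper [8, Lemma 4.20].

**Corollary 4.5.** MPD is NP-hard, and it remains so if $q\ge0$ is required.

*Proof.* Take $(w_1,w_2)=(s,t)$ and the rational threshold $T>1$ defined above. By Lemmas 4.2 and 4.3, each version of MPD has a positive answer exactly if the Partition instance has a solution. $\square$

The nonlinearity enters decisively in Observation 3.2. For a linear potential drop, its hypothesis would read $x+y>1$, and $x=y=3/5$ shows that $2x+y>2$ would no longer follow. This agrees with the tractability of the linear model [3].

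## 5. Conclusion

We have reproved Thürauf's theorem that FB is coNP-hard for passive networks with quadratic potential-based flows. Once the slack lies in the booking, every infeasible booking-compliant nomination encodes a partition: it suffices to compare the two arc flows on each $s$–$t$ path. The potential bounds in the reduction are the constants 1, 3, and 4.

Like the original proof, ours starts from Partition and therefore gives only weak hardness. It does not settle the questions in [8] on strong hardness, cactus graphs, or membership in coNP.
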